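# Sharp Decidability Thresholds for the Bounded Multiplier Rule with Equality and Semialgebraic Set Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** For nonsmooth multiobjective problems with inequality constraints and a set constraint $S$, Li and Zhang showed that every closed convex subcone $K$ of the contingent cone of $S$ supports Gauvin's theorem: a qualification of Mangasarian-Fromovitz type holds at a solution exactly when the Kuhn-Tucker multiplier set is nonempty and bounded. When $m$ equality constraints are added, only some pairs $(S,K)$ retain this property. We determine when an algorithm can recognize these pairs, for closed semialgebraic $S$ and $K$ in $\mathbb R^n$. For continuously differentiable equality constraints, the property is decidable if $m\le1$ and undecidable if $m\ge2$ and $n\ge m+6$. For equality constraints that are continuous, and differentiable at the solution, it is undecidable if and only if $m$ is odd, $m\ge3$ and $n\ge2m+1$. In the undecidable cases, no sufficient condition with checkable certificates covers all valid pairs.

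**Keywords** Upper convexificators · Constraint qualifications · Kuhn-Tucker multipliers · Semialgebraic sets · Undecidability

## 1 Introduction and Preliminaries

A multiplier rule for a problem with a set constraint replaces the set by a cone, and one needs to know which cones may be used. For smooth problems without a set constraint, Gauvin (Ref. [1]) proved that the Mangasarian-Fromovitz qualification is equivalent to the nonemptiness and boundedness of the multiplier set. Versions based on the Clarke subdifferential were given in Refs. [2] and [3]. Using the convexificators of Ref. [4], Li and Zhang (Ref. [5]) treated multiobjective problems with inequality constraints and an arbitrary set constraint. In their theorem, any closed convex subcone of the contingent cone can be used, but there are no equality constraints.

With equality constraints, the cone must satisfy a further condition, and many sufficient ones are known. They include the tents of Boltyanskii (Ref. [6]), the indicating cones of Martin, Gardner and Watkins (Ref. [7]), and the tangent cone of Clarke (Ref. [8]). Halkin (Ref. [9]) allowed continuous equality constraints that are differentiable only at the solution. Ioffe (Ref. [10]) treated Michel-Penot subdifferentials on convex sets. Bressan (Ref. [11]) showed that Clarke and Boltyanskii cones cannot be combined in one intersection theorem. This raises the question of whether there is a verifiable condition on the set and the cone that is both necessary and sufficient.

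In this paper, we answer that question for semialgebraic sets, where "verifiable" can be given its algorithmic meaning. For $C^1$ equality constraints, we give an exact and decidable condition for one equation, and we show that none exists for two or more (Theorem 3.1). For equality constraints of Halkin's type, with $m$ equations in $\mathbb R^n$, a decidable exact condition exists if and only if $m$ is even, $m=1$, or $n\le2m$ (Theorem 4.1). The negative results hold even when the contingent and adjacent cones coincide and are a fixed polyhedral cone.

The closest earlier work concerns robust solvability of $m$ equations on a finite simplicial complex. Franek and Krčál (Ref. [12]) expressed it as an extension problem for maps into spheres. Using Refs. [13] and [14], they showed that it is decidable for even $m$ and undecidable for odd $m\ge3$. The role of parity in Theorem 4.1 comes from these works, and we use the encoding of quadratic equations by Whitehead products from Ref. [13]. The threshold in the ambient dimension needs further arguments on both sides. Theorem 3.1 has a different source, since robust solvability of two equations is decidable. Its proof encodes multiplication by commuting elements of a free group, adapting an idea of Büchi and Senger for words (Ref. [15]; see also Ref. [16]).

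We now fix the notation. The convex hull and the negative polar cone of a set $C$ are $\operatorname{co}C$ and $C^-$. For $0\in S$, the contingent and adjacent cones are
$$T(S,0)=\{v\mid \exists t_k\downarrow0,\ \exists v_k\to v,\ t_kv_k\in S\},$$
$$A(S,0)=\{v\mid \forall t_k\downarrow0,\ \exists v_k\to v,\ t_kv_k\in S\}.$$
We write $\mathcal D$ for the class of maps that are continuous near $0$ and Fréchet differentiable at $0$, and $\mathbb S^k$ for the $k$-sphere.

**Definition 1.1** A closed set $\partial^*f(0)\subseteq\mathbb R^n$ is an upper semiregular convexificator of $f$ at $0$ if, for every $v$,
$$f^+(0;v):=\limsup_{t\downarrow0}t^{-1}[f(tv)-f(0)]\le\sup_{\xi\in\partial^*f(0)}\langle\xi,v\rangle .$$

As inputs to algorithms, semialgebraic sets are given by formulas with integer coefficients. We use the following known results.

**(F1)** First-order formulas over the ordered field $\mathbb R$ admit effective quantifier elimination. In particular, first-order sentences are decidable (Tarski; see Ref. [17]).

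**(F2)** The parameter set of a semialgebraic family of pairs of sets splits into finitely many path-connected semialgebraic pieces, over each of which the family is semialgebraically trivial (Hardt). Compact semialgebraic sets can be triangulated compatibly with finitely many semialgebraic subsets. See Ref. [17] for both statements.

The objects in (F2) can be computed, as can simplicial approximations of continuous semialgebraic maps. Indeed, they exist over the real algebraic numbers, and one can enumerate candidates and test them by (F1).

**(F3)** For a polyhedral pair $(X,A)$, whether a map on $A$ extends over $X$ depends only on its homotopy class (Ref. [18]).

**(F4)** If $k=0$ or $k$ is odd, it is decidable whether a simplicial map $A\to\mathbb S^k$ extends continuously over a finite complex $X\supseteq A$. See Ref. [12], Lemma 2.4, for $k\le1$, and Ref. [14] for $k\ge3$.

**(F5)** The set of Diophantine equations without integer solutions is not recursively enumerable (Ref. [19]).

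## 2 Existence and Boundedness

Let $S\subseteq\mathbb R^n$ be closed with $0\in S$, and let $K$ be a closed convex cone. We study the problem
$$\text{(MPES)}\qquad \operatorname{Min}\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_j(x)\le0\ \ (1\le j\le q),\quad h(x)=0,\quad x\in S,$$
where $h$ takes values in $\mathbb R^m$, $h(0)=0$, and $g_j(0)=0$ for all $j$. The functions $f_i$ and $g_j$ are Lipschitz near $0$ and have bounded upper semiregular convexificators there. The origin is a locally weak efficient solution if no nearby feasible point strictly decreases every $f_i$.

Put $P=Dh(0)$ and $S_h=S\cap h^{-1}(0)$. Let $\Lambda(K)$ be the set of $(\alpha,\beta,\gamma)\in\mathbb R^p_+\times\mathbb R^q_+\times\mathbb R^m$ with $\sum_i\alpha_i=1$ and
$$0\in\sum_i\alpha_i\operatorname{co}\partial^*f_i(0)+\sum_j\beta_j\operatorname{co}\partial^*g_j(0)+P^{\mathsf T}\gamma+K^-.\tag{1}$$
The constraint qualification is

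(CQ) $\quad PK=\mathbb R^m$, and some $v\in K\cap\ker P$ satisfies $\langle\eta,v\rangle<0$ for all $\eta\in\bigcup_j\partial^*g_j(0)$.

**Definition 2.1** Let $\mathcal H\subseteq\mathcal D$. The pair $(S,K)$ has the Gauvin property $G(m,\mathcal H)$ if the following holds for every problem (MPES) with $m$ equations, with $h\in\mathcal H$, and with a locally weak efficient solution at $0$: the set $\Lambda(K)$ is nonempty and bounded if and only if (CQ) holds.

The first lemma eliminates $f$ and $g$. It follows the proof of Theorem 2.1 of Ref. [5], and its converse part is in the spirit of Gould and Tolle (Ref. [20]).

**Lemma 2.1** *The property $G(m,\mathcal H)$ holds if and only if*
$$K\cap\ker P\subseteq T(S_h,0)\tag{2}$$
*for every $h\in\mathcal H$ with $h(0)=0$ and $PK=\mathbb R^m$.*

*Proof* Put $K_0=K\cap\ker P$. If $PK=\mathbb R^m$, then $\ker P$ meets the relative interior of $K$, and hence
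$$K_0^-=K^-+P^{\mathsf T}\mathbb R^m.\tag{3}$$
Call $(\beta,\gamma)\neq0$ abnormal if $\beta\in\mathbb R^q_+$ and (1) holds with $\alpha=0$. An unbounded sequence in $\Lambda(K)$ gives an abnormal pair after normalization and passage to a limit. Conversely, any positive multiple of an abnormal pair can be added to a multiplier. So a nonempty $\Lambda(K)$ is bounded exactly when there is no abnormal pair.

The absence of abnormal pairs is equivalent to (CQ). Under (CQ), pairing the abnormal inclusion with $v$ gives $\beta=0$, and then $PK=\mathbb R^m$ gives $\gamma=0$. If $PK\ne\mathbb R^m$, separation gives an abnormal pair with $\beta=0$. If only the second part of (CQ) fails, separation gives $0\in\operatorname{co}\bigcup_j\partial^*g_j(0)+K_0^-$, and (3) gives an abnormal pair. Thus $G(m,\mathcal H)$ says precisely that (CQ) implies $\Lambda(K)\neq\emptyset$.

Assume (2) and (CQ), and suppose that $\Lambda(K)=\emptyset$. Let $C$ be the convex hull of all the convexificators, which is compact. By (3) and the absence of abnormal pairs, $0\notin C+K_0^-$. Separation gives $w\in K_0$ with $f_i^+(0;w)<0$ and $g_j^+(0;w)<0$ for all $i,j$. By (2), there are $t_k\downarrow0$ and $w_k\to w$ with $t_kw_k\in S_h$. By the Lipschitz property, these points are eventually feasible and strictly decrease every $f_i$. This contradicts local weak efficiency.

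Conversely, let $PK=\mathbb R^m$ and let $v\in K_0\setminus T(S_h,0)$ be a unit vector. Take
$$f(x)=-\langle v,x\rangle,\qquad g(x)=(1-\varepsilon)|x|-\langle v,x\rangle,$$
with their convex subdifferentials as convexificators. For small $\varepsilon>0$, the origin is an isolated feasible point, and (CQ) holds with $v$. Pairing (1) with $v$ shows that $\Lambda(K)=\emptyset$. □

For $m=0$, condition (2) reads $K\subseteq T(S,0)$, which is decidable by (F1). One equation already makes this inclusion insufficient.

*Example 2.1* Let $S=\{(t,y)\mid t\ge0,\ |y|\ge t^2\}$ and $K=T(S,0)=\mathbb R_+\times\mathbb R$. The origin minimizes $-t$ on $S$ subject to $y=0$. Although (CQ) holds, $\Lambda(K)$ is empty.

For the decision procedures, let $\Theta$ be the set of pairs $(P,v)$ with $PK=\mathbb R^m$, $v\in K\cap\ker P$ and $|v|=1$. Put
$$\Sigma(v,\varepsilon,\rho)=\{x\in S\mid 0<\langle x,v\rangle\le\rho,\ \ |x-\langle x,v\rangle v|\le\varepsilon\langle x,v\rangle\}.$$
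Adding the origin to this set makes it compact. Call $(P,v)\in\Theta$ *avoidable in* $\mathcal H$ if some $h\in\mathcal H$ with $h(0)=0$ and $Dh(0)=P$ has no zero on $\Sigma(v,\varepsilon,\rho)$ for some $\varepsilon,\rho>0$. By Lemma 2.1,
$$G(m,\mathcal H)\iff\text{no pair in }\Theta\text{ is avoidable in }\mathcal H.\tag{4}$$

The negative results use two more lemmas. A *matrix system* has unknowns $Z_1,\dots,Z_s\in\mathbb Z^{2\times2}$. It consists of the equations $\det Z_i=0$ and finitely many linear equations with integer coefficients and constant terms. Each linear equation involves only entries of first rows, or only entries of second rows.

**Lemma 2.2** *The set of unsolvable matrix systems is not recursively enumerable.*

*Proof* With auxiliary unknowns, a Diophantine equation becomes a system of linear equations and equations $c=ab$. For each unknown $a$ and each equation $c=ab$, introduce respectively the matrices
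$$\begin{pmatrix}a&1\\a'&1\end{pmatrix},\qquad\begin{pmatrix}c&a\\b'&1\end{pmatrix}.$$
The indicated constants and repetitions of entries are linear equations of the permitted kind. The determinant conditions say that $a'=a$ and $c=ab$. Impose the original linear equations on the first rows, and apply (F5). □

Let $\Gamma\subseteq\mathbb R^m\times\mathbb R^l$ be closed and semialgebraic. Assume that its projection to $\mathbb R^l$ is bounded, and that its projection to $\mathbb R^m$ has bounded complement. For an integer $N\ge3$, define
$$S_\Gamma=\operatorname{cl}\{(t,t^Nu,t^2w)\mid t>0,\ (u,w)\in\Gamma\},\qquad K_*=\mathbb R_+\times\mathbb R^m\times\{0\}.$$
We write points of $\mathbb R^{1+m+l}$ as $(t,y,z)$. The closure adds only points with $t=0$.

**Lemma 2.3** *We have $T(S_\Gamma,0)=A(S_\Gamma,0)=K_*$. If $PK_*=\mathbb R^m$, then the block $P_y$ of $P$ is invertible, and $K_*\cap\ker P$ is a ray generated by a vector $v=(1,y_0,0)$.*

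*Proof* Since $z=O(t^2)$ on $S_\Gamma$, the contingent cone lies in $K_*$. For $y\neq0$ and small $t$, the vector $t^{1-N}y$ lies in the projection of $\Gamma$. Hence $(1,y,0)\in A(S_\Gamma,0)$. The adjacent cone is closed, so it contains $K_*$.

If $P_y$ were singular, some $\gamma\ne0$ would annihilate its range. One of $\pm\gamma$ would then be nonnegative on $PK_*$, which is impossible. The last assertion follows. □

## 3 Continuously Differentiable Equality Constraints

From now on, $S$ and $K$ are semialgebraic. We call $G(m,\mathcal H)$ decidable in $\mathbb R^n$ if an algorithm determines from $(S,K)$ whether it holds.

**Theorem 3.1**

(a) *If $m\le1$, then $G(m,C^1)$ is decidable in every $\mathbb R^n$.*

(b) *If $m\ge2$, $n\ge m+6$ and $1\le r<\infty$, then $G(m,C^r)$ is undecidable in $\mathbb R^n$.*

(c) *If $m\ge3$ and $n\ge m+6$, then $G(m,\mathcal H)$ is undecidable in $\mathbb R^n$ for every class $\mathcal H\subseteq C^1$ that contains the polynomial maps.*

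*Proof* (a) Only $m=1$ remains to be treated. For $(P,v)\in\Theta$, put $\nu=P^{\mathsf T}/|P|$ and $x'=x-\langle x,\nu\rangle\nu$. On $\Sigma=\Sigma(v,\varepsilon,\rho)$ we have $0<|x|\le(1+\varepsilon)|x'|$.

We claim that $(P,v)$ is avoidable in $C^1$ if and only if, for some $\varepsilon,\rho$, the set $\Sigma$ is a disjoint union of relatively closed, possibly empty, sets $\Sigma^-$ and $\Sigma^+$ with the following property. For every $\lambda>0$ there is $\tau>0$ such that
$$\langle a-b,\nu\rangle<\lambda|a'-b'|\tag{5}$$
for all distinct $a\in\Sigma^-\cup\{0\}$ and $b\in\Sigma^+\cup\{0\}$ with $|a'|,|b'|\le\tau$.

Suppose that $h$ shows avoidability. Near $0$, its zero set is a graph $\langle x,\nu\rangle=\chi(x')$, where $\chi$ is $C^1$, $\chi(0)=0$ and $\nabla\chi(0)=0$. Decrease $\rho$, and let $\Sigma^-$ and $\Sigma^+$ be the parts of $\Sigma$ below and above the graph. Then $\langle a-b,\nu\rangle<\chi(a')-\chi(b')$, which gives (5).

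Conversely, let $\lambda_j=2^{-j}$. Choose $\tau_j>0$ with $\tau_{j+1}\le\tau_j/4$ so that (5) holds for $\lambda_j$ and $2\tau_j$. The sets
$$C_j^\pm=\{x\in\Sigma^\pm\cup\{0\}\mid |x'|\le2\tau_j\}$$
are compact. For $\xi\in\ker P$, define
$$\chi_j^-(\xi)=\max_{a\in C_j^-}\big(\langle a,\nu\rangle-\lambda_j|\xi-a'|\big),\qquad \chi_j^+(\xi)=\min_{b\in C_j^+}\big(\langle b,\nu\rangle+\lambda_j|\xi-b'|\big).$$
By (5), both functions vanish at $0$, and $\chi_j^-<\chi_j^+$ elsewhere. Their average is $\lambda_j$-Lipschitz. Over the compact annulus $R_j=\{\tau_{j+1}\le|\xi|\le2\tau_j\}$, its graph lies strictly above $\Sigma^-$ and strictly below $\Sigma^+$. A sufficiently fine mollification $\chi_j$ keeps these two properties and satisfies $|\chi_j(\xi)|\le2\lambda_j|\xi|$ on $R_j$.

Let $\omega$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The functions
$$\zeta_j(\xi)=\omega(|\xi|/\tau_j)-\omega(|\xi|/\tau_{j+1})$$
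form a partition of unity on $0<|\xi|\le\tau_1$. They are supported in $R_j$ and satisfy $|\nabla\zeta_j(\xi)|\le c/|\xi|$ for a constant $c$. Put $\chi=\sum_j\zeta_j\chi_j$. At most two terms are nonzero at any point, and $|\nabla(\zeta_j\chi_j)|\le(1+2c)\lambda_j$. Hence $\chi$ is $C^1$, with $\chi(0)=0$ and $\nabla\chi(0)=0$. The function $h(x)=|P|(\langle x,\nu\rangle-\chi(x'))$ has no zero on $\Sigma$ near $0$. This proves the claim.

Apply (F2) to the family $\Sigma(v,\varepsilon,\rho)$. Over each piece, its connected components form finitely many computable semialgebraic families. A splitting into $\Sigma^\pm$ is a choice of sign for each component, and for each choice the condition involving (5) is first order. Thus (4) is decidable by (F1).

(b) We first turn a matrix system into a selection problem in the plane. Let $e_1=(1,0)$, $e_2=(-1,0)$ and $\Omega=\mathbb R^2\setminus\{e_1,e_2\}$. To a map from a torus into $\Omega$, associate the matrix whose $(j,k)$ entry is the winding number about $e_j$ of the $k$th generating loop.

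The matrices obtained in this way are exactly the integer matrices of determinant zero. Indeed, $\pi_1(\Omega)$ is free, so two commuting elements are powers of one element, and the two columns are dependent. Conversely, two dependent integer columns are integer multiples of one integer vector. The corresponding powers of a loop with that winding vector commute, so they define a map of the torus. The base point can be sent to any point of $\Omega$.

Let $W_0$ be the wedge of a circle $C$ and one torus for each unknown $Z_i$. Consider a linear equation in row $j$,
$$c_0+\sum_{i,k}c_{ik}(Z_i)_{jk}=0.$$
For it, attach a disc along a loop that traverses $C$ exactly $c_0$ times and the $k$th generating loop of the $i$th torus $c_{ik}$ times. Let $W_j$ be $W_0$ together with the discs for row $j$, and put $W=W_1\cup W_2$. Triangulate this two-dimensional complex, and embed it in $\mathbb R^5$ by placing its vertices at integer points of the moment curve.

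Choose a positively oriented piecewise linear homeomorphism $\kappa:C\to\partial[-3,3]^2$. Define
$$\Gamma_0=(\{e_1\}\times W_1)\cup(\{e_2\}\times W_2)\cup\{(u,w)\mid w\in C,\ |u-\kappa(w)|\ge1\}.$$
Say that a continuous map $\psi$ on $W$ *misses* a set $\Gamma$ if $(\psi(w),w)\notin\Gamma$ for all $w\in W$. Then
$$\text{some }\psi\text{ misses }\Gamma_0\iff\text{the matrix system is solvable}.\tag{6}$$

To see this, let $\psi$ miss $\Gamma_0$. It maps $W_0$ into $\Omega$, and $\psi|_C$ winds once about each $e_j$. The matrices of the tori are singular, and the discs force the linear equations. Conversely, given a solution, put $\psi=\kappa$ on $C$ and realize the matrices $Z_i$ on the tori. The boundary of a disc for row $j$ has winding number zero about $e_j$. So $\psi$ extends over that disc with values in $\mathbb R^2\setminus\{e_j\}$. This proves (6).

Now put $l=n-1-m\ge5$ and $N=2r+1$. Let $\Gamma\subseteq\mathbb R^m\times\mathbb R^l$ be obtained from $\Gamma_0$ by adding $m-2$ unrestricted $u$-coordinates and regarding $W$ as a subset of $\mathbb R^l$. It satisfies the assumptions of Lemma 2.3, and (6) holds for $\Gamma$. We show that
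$$(S_\Gamma,K_*)\text{ has }G(m,C^r)\iff\text{no }\psi\text{ misses }\Gamma.\tag{7}$$

Suppose that no $\psi$ misses $\Gamma$, and let $h\in C^1$ satisfy $h(0)=0$ and $PK_*=\mathbb R^m$. By Lemma 2.3 and the implicit function theorem, the zero set of $h$ near $0$ is a $C^1$ graph $y=\chi(t,z)$ with $\partial_t\chi(0,0)=y_0$. For each small $t>0$, the map $w\mapsto t^{-N}\chi(t,t^2w)$ is continuous on $W$ and does not miss $\Gamma$. Hence, for some $w_t\in W$, the point
$$(t,\chi(t,t^2w_t),t^2w_t)=tv+o(t)$$
lies in $S_\Gamma$ and is a zero of $h$. Thus (2) holds, and the pair has $G(m,C^1)$ and hence $G(m,C^r)$.

Suppose instead that $\psi$ misses $\Gamma$. Since $W$ is compact and $\Gamma$ is closed, we may take $\psi$ to be smooth with compact support in $\mathbb R^l$. Define
$$h(t,y,z)=\begin{cases}y-t^N\psi(z/t^2),&t>0,\\ y,&t\le0.\end{cases}$$
The derivatives of order $j$ of $t^N\psi(z/t^2)$ are $O(t^{N-2j})$ as $t\downarrow0$, uniformly in $z$. So $h\in C^r$ and $Dh(0)=(0,I,0)$. The map $h$ has no zero in $S_\Gamma\cap\{t>0\}$, and therefore (2) fails for $(1,0,0)$. This proves (7). The construction is effective, so (b) follows from (6) and Lemma 2.2.

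(c) Replace $\Gamma_0$ by the closed set
$$\{(u,\sigma,w)\in\mathbb R^2\times\mathbb R\times W\mid \sigma\le0\ \text{ or }\ (u/\sigma,w)\in\Gamma_0\}.$$
Add $m-3$ unrestricted coordinates to obtain $\Gamma$, and take $N=3$. Equivalence (6) remains true, and $\Gamma$ is now invariant under positive scaling of its $\mathbb R^m$-component.

If no $\psi$ misses $\Gamma$, the argument in (b) gives $G(m,C^1)$ and hence $G(m,\mathcal H)$. Otherwise, by uniform approximation, a polynomial map $\psi$ of some degree $d$ misses $\Gamma$. Then
$$h(t,y,z)=y-t^{2d+2}\psi(z/t^2)$$
is polynomial, with $Dh(0)=(0,I,0)$. By the scaling invariance, it has no zero in $S_\Gamma\cap\{t>0\}$. Hence $G(m,\mathcal H)$ fails, and Lemma 2.2 applies again. □

## 4 Equality Constraints Differentiable at the Solution

For $h\in\mathcal D$, the zero set need not be a graph, and the answer changes.

**Theorem 4.1**

(a) *If $m$ is even, or $m=1$, or $n\le2m$, then $G(m,\mathcal D)$ is decidable in $\mathbb R^n$.*

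(b) *If $m$ is odd, $m\ge3$ and $n\ge2m+1$, then $G(m,\mathcal D)$ is undecidable in $\mathbb R^n$.*

The case $n\le2m$ rests on the next lemma. The set $X$ in it may have dimension $2m-1$. For odd $m$ and abstract complexes, the extension problem is undecidable already in dimension $2m-2$ (Ref. [13]), so the embedding of $X$ is essential.

**Lemma 4.1** *Let $m\ge3$, let $B$ be the closed unit ball of $\mathbb R^m$, and let $X\subseteq B\times\mathbb R^{m-1}$ be compact and semialgebraic. Let $\pi$ be the projection onto $B$, and put $A=X\cap\pi^{-1}(\partial B)$. Then $\pi|_A$ extends to a map $X\to\partial B$ if and only if the induced map $\bar\pi:X/A\to B/\partial B$ is null-homotopic.*

*Proof* An extension is homotopic to $\pi$ relative to $A$ along straight lines. This proves necessity.

For sufficiency, choose a closed ball $B'$ with $X\subseteq B\times\operatorname{int}B'$. Put $Q=B\times B'$ and $E=\partial B\times B'$. Replacing $(X,A)$ by $(X\cup E,E)$ changes neither condition. Let $U$ be the component of $Q\setminus X$ containing the connected set $\operatorname{int}B\times\partial B'$. The sets
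$$Y_1=Q\setminus U,\qquad Y_2=X\cup U$$
are compact and semialgebraic, with union $Q$ and intersection $X$. We shall extend $\pi|_E$ over all of $Y_1$.

Let $*$ be the base point of $B/\partial B$. By the homotopy extension property, $\bar\pi|_{Y_1}$ is homotopic relative to $E$ to a map $\vartheta$ that equals $*$ on $X$. Extend $\vartheta$ by $*$ on $Y_2$. For $b\in\partial B'$, the extended map is constant on $B\times\{b\}\subseteq Y_2$. Contracting $B'$ to $b$ shows that it is null-homotopic relative to $E$. Hence $\bar\pi|_{Y_1}$ is null-homotopic relative to $E$.

The set $Y_1\setminus E$ is closed in the open $(2m-1)$-cell $V=\operatorname{int}Q$. Its complement $V\cap U$ is nonempty and connected. For every abelian group $L$, Alexander duality gives
$$H^j(Y_1,E;L)\cong H_{2m-1-j}(V,V\cap U;L)=0,\qquad j\ge2m-2.\tag{8}$$

Let $\mathcal P$ be the space of paths in $B/\partial B$ from $0$ to $*$. Let $\iota:\partial B\to\mathcal P$ assign to each point its radius. By the Freudenthal suspension theorem (Ref. [18]), $\iota$ is $(2m-3)$-connected. For $x\in Y_1$, follow the segment from $0$ to $\pi(x)$ and then the track of $x$ under the null-homotopy. This defines a map $Y_1\to\mathcal P$ whose restriction to $E$ is homotopic to $\iota\circ\pi$. By (F3), $\iota\circ\pi|_E$ extends over $Y_1$.

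Regard $\iota$ as an inclusion by means of its mapping cylinder. The obstructions to deforming the extension into $\partial B$ relative to $E$ lie in the groups $H^j(Y_1,E;\pi_j(\mathcal P,\partial B))$. The coefficients are untwisted, since $\partial B$ is simply connected. These groups vanish for $j\le2m-3$ by connectivity, and for all other $j$ by (8). □

*Proof of Theorem 4.1* (a) Let $m\ge1$. For $(P,v)\in\Theta$ and $\varepsilon,\delta,t>0$, consider the compact pair
$$X=\{x\mid tx\in S,\ \langle x,v\rangle=1,\ |x-v|\le\varepsilon,\ |Px|\le\delta\},\qquad A=\{x\in X\mid |Px|=\delta\}.$$
Let $\mathcal E$ be the set of $(P,v,\varepsilon,\delta,t)$ for which $\delta^{-1}P:A\to\mathbb S^{m-1}$ extends over $X$.

Apply (F2) to this family. Along a path in one piece, the boundary maps form a homotopy. By (F3), $\mathcal E$ is a union of pieces, so it is semialgebraic. Membership in $\mathcal E$ persists when $\delta$ increases, since an extension can be continued by $Px/|Px|$.

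We claim that $(P,v)$ is avoidable in $\mathcal D$ if and only if
$$\exists\varepsilon>0\ \ \forall\delta>0\ \ \exists\rho>0\ \ \forall t\in(0,\rho):\quad(P,v,\varepsilon,\delta,t)\in\mathcal E.\tag{9}$$
This is an infinitesimal form of Lemma 3.3 of Ref. [12].

Let $h$ show avoidability, and fix $\delta$. For small $t$, the map $x\mapsto h(tx)/t$ has no zero on $X$ and differs from $P$ by less than $\delta$. On $A$ it is therefore homotopic to $P$ in $\mathbb R^m\setminus\{0\}$. Now (F3) gives (9).

Conversely, assume (9), and put
$$\delta(t)=t+\inf\{\delta>0\mid(P,v,\varepsilon,\delta,t)\in\mathcal E\}.$$
This function is semialgebraic and tends to $0$, and $(P,v,\varepsilon,\delta(t),t)\in\mathcal E$. On some interval $(0,2\rho)$, the function is continuous and the corresponding family of pairs is trivial. In the trivialization, the boundary map is homotopic to one independent of $t$. By (F3), it extends over the whole family.

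Write $t=\langle x,v\rangle$ and $\Sigma=\Sigma(v,\varepsilon,\rho)$. We have obtained a continuous map
$$\varphi:\{x\in\Sigma\mid |Px|\le t\delta(t)\}\to\mathbb S^{m-1}$$
that equals $Px/|Px|$ where $|Px|=t\delta(t)$. On the domain of $\varphi$, put
$$e(x)=\frac{t\delta(t)\varphi(x)-Px}{|x|},$$
and put $e=0$ on the rest of $\Sigma\cup\{0\}$. Since $|e(x)|\le2\delta(t)$, this map is continuous. Extend it continuously to $\mathbb R^n$. Then $h(x)=Px+|x|e(x)$ belongs to $\mathcal D$, has derivative $P$ at $0$, and has no zero on $\Sigma$. The claim follows.

By (4), (9) and (F1), it remains to compute $\mathcal E$. It suffices to test one algebraic point in each piece. If $m=1$ or $m$ is even, (F4) does this.

Let $m\ge3$ be odd and $n\le2m$. Since $Pv=0$, the map $P$ sends the hyperplane $\langle x,v\rangle=1$ onto $\mathbb R^m$. Affine coordinates identify $X$ with a subset of $B\times\mathbb R^{n-1-m}\subseteq B\times\mathbb R^{m-1}$, and $\delta^{-1}P$ with the projection. By Lemma 4.1, we need only decide whether the induced map from $X$, with a cone attached along $A$, to $\mathbb S^m$ is null-homotopic. This asks whether the map extends over the cone on its domain. Since $m$ is odd, (F4) applies.

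(b) Put $k=m-1$, which is even and at least $2$. In this part, $B=[-1,1]^m$ and $A=\partial B\times\{0\}\subseteq\mathbb R^m\times\mathbb R^m$. Fix a matrix system.

*Step 1: an abstract complex.* Let $M$ be the connected sum of two copies of $\mathbb S^k\times\mathbb S^k$. It embeds piecewise linearly in $\mathbb R^{2k+1}$, as the boundary of a regular neighborhood of two distant standard $k$-spheres joined by an arc. Up to homotopy, $M$ is a wedge of four $k$-spheres with one $2k$-cell. With suitable orientations, the attaching map of that cell is the difference of Whitehead products
$$[\iota_{11},\iota_{22}]-[\iota_{12},\iota_{21}].$$
A map from the wedge to $\mathbb S^k$ with matrix of degrees $Z$ therefore extends over $M$ exactly when $(\det Z)[\mathrm{id},\mathrm{id}]=0$. For even $k$, the class $[\mathrm{id},\mathrm{id}]$ has Hopf invariant $\pm2$ and so has infinite order (Ref. [18]). Thus the condition is $\det Z=0$.

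Take one copy $M_i$ for each unknown $Z_i$, and join it to $A$ by an arc. For each linear equation, attach an $m$-cell along a sphere representing the corresponding combination of the basic spheres, with $A$ carrying the constant term. Such a sphere exists by the Hurewicz theorem, and a simplicial representative can be found by enumeration. The resulting finite complex $Y$ admits a map to $\mathbb S^k$ of degree one on $A$ if and only if the system is solvable.

*Step 2: placing the complex in $\mathbb R^{2m}$.* Let $O$ be the open convex set $\operatorname{int}B\times\mathbb R^{m-1}\times(0,1)$. Keep $A$ in its place, and embed the $M_i$ disjointly in $\operatorname{int}B\times\mathbb R^{m-1}\times\{1\}$. This embeds $Y_0=A\cup\bigcup_iM_i$ in $\partial O$.

Triangulate $Y$ so that this embedding is linear on simplices and $Y_0$ is a full subcomplex. Simplices outside $Y_0$ have dimension at most $m$. A choice $\xi$ of positions in $O$ for the remaining vertices determines a map $F_\xi$ that is linear on simplices and sends $Y\setminus Y_0$ into $O$.

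Consider distinct points $a,b\in Y\setminus Y_0$. If their barycentric coordinates agree at all vertices outside $Y_0$, then $F_\xi(a)\ne F_\xi(b)$, because $Y_0$ is full and embedded. Otherwise, $F_\xi(a)=F_\xi(b)$ imposes $2m$ independent affine conditions on $\xi$. The pairs $(a,b)$ form a semialgebraic set of dimension at most $2m$. Hence, for $\xi$ outside a semialgebraic set of lower dimension, only finitely many pairs are identified. Choose such a rational $\xi$ by (F1), and put $X=F_\xi(Y)$.

We have $X\cap(\partial B\times\mathbb R^m)=A$. A map $Y\to\mathbb S^k$ can be deformed near the finitely many identified points so that it takes a single value at all of them. It then descends to $X$. By (F3), the system is solvable if and only if
$$\text{some continuous }\varphi:X\to\mathbb R^m\setminus\{0\}\text{ satisfies }\varphi(u,0)=u\text{ on }A.\tag{10}$$

*Step 3: the set constraint.* Put $l=n-1-m\ge m$ and $N=3$. Regard $X$ as a subset of $\mathbb R^m\times\mathbb R^l$, and let
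$$\Gamma=X\cup\{(u,0)\mid |u|_\infty\ge1\}.$$
We show that $(S_\Gamma,K_*)$ has $G(m,\mathcal D)$ if and only if (10) fails.

Suppose that (10) holds, and extend $\varphi$ by $u$ on the rest of $\Gamma$. Then $|\varphi|$ is bounded away from zero, and $\varphi-u$ has compact support. By approximation, there is a smooth compactly supported map $e$ with $u+e(u,w)\ne0$ on $\Gamma$. Define
$$h(t,y,z)=\begin{cases}y+t^3e(y/t^3,z/t^2),&t>0,\\ y,&t\le0.\end{cases}$$
This map is locally Lipschitz and differentiable everywhere, with $Dh(0)=(0,I,0)$. It has no zero in $S_\Gamma\cap\{t>0\}$, so (2) fails.

Suppose now that (10) fails. Let $h\in\mathcal D$ satisfy $h(0)=0$ and $PK_*=\mathbb R^m$, and let $v=(1,y_0,0)$ be as in Lemma 2.3. Replacing $h$ by $P_y^{-1}h$, we may assume that $P_y=I$. Fix a small $\varepsilon>0$. Uniformly for $|y-ty_0|_\infty\le\varepsilon t$,
$$h(t,y,0)=y-ty_0+o(t).\tag{11}$$
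If $y_0\ne0$ and $\varepsilon<|y_0|_\infty$, all these points $(t,y,0)$ lie in $S_\Gamma$ for small $t$. By (11) and Brouwer's theorem, one of them is a zero of $h$.

If $y_0=0$, consider
$$\varphi_t(u,w)=t^{-3}h(t,t^3u,t^2w)\quad\text{on}\quad\Gamma\cap\{|u|_\infty\le\varepsilon t^{-2}\}.$$
For small $t$, (11) shows that $\varphi_t$ is homotopic to $u$ in $\mathbb R^m\setminus\{0\}$ on the outer boundary $|u|_\infty=\varepsilon t^{-2}$. If $\varphi_t$ had no zero, the flat annulus between this boundary and $A$ would give the same conclusion on $A$. Then (F3) would yield (10). So $\varphi_t$ has a zero.

In both cases, for all small $t$, the map $h$ has a zero $x\in S_\Gamma$ with $|x-tv|_\infty\le\varepsilon t$. Since $\varepsilon$ is arbitrarily small, (2) holds. Therefore $G(m,\mathcal D)$ holds exactly when the matrix system is unsolvable, and Lemma 2.2 completes the proof. □

In particular, $G(m,\mathcal D)$ is decidable for every $m$ when $n\le6$, and $G(3,\mathcal D)$ is undecidable in $\mathbb R^7$. An even $m$ does not inherit undecidability from $m-1$ through a new variable $s$ and the equation $s=0$. In the class $\mathcal D$, that equation may be perturbed as well, and $s$ can then no longer be eliminated by the implicit function theorem.

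The constructions also limit what sufficient conditions can achieve. Call a condition on $(S,K)$ *certifiable* if it holds exactly when there is a finite certificate accepted by a fixed algorithm.

**Corollary 4.1**

(a) *In each case of Theorem 3.1(b), (c) and Theorem 4.1(b), every certifiable sufficient condition for the Gauvin property fails for some pair that has the property and satisfies $K=T(S,0)=A(S,0)=K_*$.*

(b) *Let $m\ge3$ and $n\ge m+6$. Among pairs $(S,K)$ for which some polynomial map $h$ with $h(0)=0$ and $PK=\mathbb R^m$ violates (2), the least degree of such a map has no upper bound computable from $(S,K)$.*

*Proof* (a) Otherwise, a search for certificates would enumerate exactly the unsolvable matrix systems, contrary to Lemma 2.2.

(b) For a fixed degree, the existence of such an $h$ is a first-order sentence. A computable bound would make the Gauvin property for polynomial maps decidable, contrary to Theorem 3.1(c). □

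We close with two remarks on the scope of the results. First, whenever one of our pairs $(S_\Gamma,K_*)$ lacks the Gauvin property, the failure already occurs for
$$\operatorname{Min}\{-t\mid h(t,y,z)=0,\ (t,y,z)\in S_\Gamma\}.$$
The negative results therefore apply to the classical scalar Kuhn-Tucker theorem, with a linear objective and no inequalities. Second, the thresholds are sharp in $m$ for $C^1$, and in both $m$ and $n$ for $\mathcal D$. We do not claim that the dimension $m+6$ in Theorem 3.1 is the least possible. We also leave open the case $m=1$ for $C^r$ with $2\le r<\infty$, and the cases $m=1,2$ for polynomial or $C^\infty$ equations.
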